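# Exponential advantage of shallow randomized measurements in noisy quantum devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few entangling layers can make randomized measurements more sample efficient. At constant depth, however, the established gains are constant factors or changes in the base of an exponential. We determine how large the gain can be over single-qubit protocols that are noiseless, adaptive, and tailored to the task. For every block measurement, noise included, exactly one of two cases occurs. Either it saves at most a factor of 20 in distinguishing any two states, or a single shot solves an $n$-qubit classification task on which every single-qubit protocol needs $e^{\Omega(n)}$ copies. In the second case, state preparation and post-processing are efficient. This case occurs for every noiseless, Pauli-invariant entangling measurement. It also occurs for every noisy one whose Pauli shadow norms improve on random Pauli measurements on some support, by any margin. We further prove a strict hierarchy in the block size: random Clifford measurements on blocks of $k+1$ qubits have an exponential advantage over all protocols that measure at most $k$ qubits jointly.

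## 1 Introduction

Extracting information from a many-qubit state is one of the main costs of a quantum experiment. Classical shadows [1] lower this cost by measuring in random bases and leaving the choice of observables to post-processing. Their simplest form, random Pauli measurement (RPM), uses only single-qubit gates. Shallow shadows [2–4] add a few entangling layers, which reduces the variance for many observables.

Cho and Kim [5] analyzed the block version, in which independent random Clifford gates act on small groups of qubits. On noisy hardware, they found that two-qubit blocks outperform single-qubit measurements in observable estimation and in a machine learning (ML) task. Their study raises a general question: over all tasks, how much can a noisy shallow measurement gain?

There are reasons to expect a small gain. Two-qubit blocks reduce the squared shadow norm of a full-weight Pauli string from $3^n$ to $5^{n/2}$, which is a polynomial saving. That saving disappears once the string is known, since it can then be measured qubit by qubit. Tailored single-qubit protocols are also powerful. They distinguish any two orthogonal pure states perfectly [6] and certify any pure state from $\mathcal O(n)$ copies [7].

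We show that the gain is nevertheless exponential, and that any nonzero gain in information can be amplified to an exponential one.

### 1.1 Contributions and scope

We compare a fixed, task-independent block measurement with protocols that are free of noise and know the task completely.

- Theorem 1 shows that the advantage over single-qubit protocols is either bounded by a universal constant or exponential in $n$.
- Theorems 2 and 3 show that each additional qubit in a block gives a new exponential advantage. The competing protocol may have arbitrary connectivity and may combine qubits from different copies.
- Theorem 4 reads off an exponential advantage from the noisy shadow norms alone.
- Theorem 5 gives a sharp noise threshold for two-qubit blocks. It lies strictly inside the region where the measurement is entangling.

Our tasks are built from random codes. They establish what the measurements can do, and we do not claim the same advantage for a specific many-body model. The constants in the exponents are not optimized.

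### 1.2 Related work

For constant-depth shadows, the comparisons with RPM that we know of concern the variances of particular observables [2–5, 8, 9]. At logarithmic depth, shallow circuits match global Clifford measurements for observables of bounded Frobenius norm [10, 11]. Those results need growing depth, and they give no lower bound against tailored protocols. In the opposite direction, single-qubit measurements certify almost all pure states from constantly many copies [12], and adaptive local measurements can exponentially outperform nonadaptive global ones [13].

The closest earlier results are on quantum data hiding [14–17], including multipartite hiding with separable states [15] and random-coding bounds for noisy channels [17]. There, the authorized receiver uses a measurement chosen for the hiding states. In our setting the roles are reversed. The successful measurement is prescribed in advance and is random, noisy, and shallow, while the unsuccessful one is optimized for the states. Exponential separations in learning are also known for quantum memory across copies [18]. Our measurement acts on one copy.

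Our proofs use several known ideas. Converting an information advantage into secrecy is the principle of wiretap coding [19, 20]. Union bounds over nets and doubly exponential concentration of random codes appear in [16, 21], and one-sided likelihood bounds appear in [18]. The unitary average in Appendix B.3 is the one behind subentropy [22]. We also use Reed–Solomon secret sharing [23] and the concavity test for less noisy channels [24].

## 2 Block measurements and competing protocols

A *block measurement* is a POVM $M=\{M_y\}$ with finitely many nonzero effects on $K$ qubits, and $D=2^K$. It is applied independently to each block of an $n$-qubit system, where $K$ divides $n$. For a block shadow, $y=(U,b)$ and
$$M_{U,b}=\Pr(U)\,\Lambda_U^\dagger(|b\rangle\langle b|),$$
where $\Lambda_U$ is the noisy implementation of $U$.

We call $M$ *noiseless* if its effects have rank one. We call it *Pauli-invariant* if conjugation by a Pauli string preserves the distribution that gives weight $\operatorname{Tr}M_y/D$ to $M_y/\operatorname{Tr}M_y$. The ideal Clifford ensemble $\mathrm{Cl}(K)$ has both properties.

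A competing protocol on $T$ copies is a POVM on $nT$ qubits. We use the following classes.

- $\mathsf{Ad}$ contains the adaptive single-qubit protocols. Each qubit is measured once, with any finite POVM. The order and the POVMs may depend on earlier outcomes and on classical randomness.
- $\mathsf{Blk}_k$ contains all POVMs whose effects are nonnegative combinations of *$k$-producible* pure states. These are products over some partition of the qubits into sets of size at most $k$. The partition may differ between terms.
- $\mathsf{Sep}=\mathsf{Blk}_1$ contains all separable measurements. It includes $\mathsf{Ad}$ and all multi-round local protocols.

In particular, $\mathsf{Blk}_k$ includes the randomized, derandomized, and multi-shot protocols of [5] with block size $k$. It also allows blocks that are nonlocal, chosen adaptively, or spread over several copies.

For $\varepsilon\le1/2$, an **$\varepsilon$-separation** of $M$ from a class $\mathsf C$ is a family of at least $1/\varepsilon$ states $\rho_u$ on $n$ qubits with two properties.

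**(S1)** For every $u$, one shot of $M^{\otimes n/K}$ on $\rho_u$ identifies $u$ with error at most $\varepsilon$.

**(S2)** For every $T$ and every protocol in $\mathsf C$, the outcome distributions on $\rho_u^{\otimes T}$ and $\rho_{u'}^{\otimes T}$ are within total variation distance $T\varepsilon$, for all $u,u'$.

By (S2), a protocol in $\mathsf C$ needs $1/(3\varepsilon)$ copies to distinguish any two of the states with error $1/3$. We say that $M$ is *exponentially separated* from $\mathsf C$ if, for some $c>0$, an $e^{-cn}$-separation exists for all large $n$.

## 3 Constant or exponential advantage

For a finite ensemble $\{p_x,\rho_x\}$, let $I(N)$ be the mutual information between $x$ and the outcome of a POVM $N$. For two equally likely states $\rho,\sigma$, let $T_M(\rho,\sigma)$ be the number of copies needed to distinguish them with error at most $1/3$ using $M$ on every block. Define $T_{\mathsf C}(\rho,\sigma)$ in the same way for the best protocol in $\mathsf C$.

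**Theorem 1.** Let $M$ be any block measurement, and let $\mathsf C$ be $\mathsf{Ad}$ or $\mathsf{Sep}$. Exactly one of the following holds.

**(A)** For every $m$ and every finite ensemble on $m$ blocks, $\sup_{N\in\mathsf C}I(N)\ge I(M^{\otimes m})$. Consequently, for every $n$ and all $n$-qubit states $\rho,\sigma$,
$$T_{\mathsf C}(\rho,\sigma)\le20\,T_M(\rho,\sigma).$$

**(B)** $M$ is exponentially separated from $\mathsf C$. Given a table of size $\mathrm{poly}(n)$, the states can be prepared and the label can be decoded in polynomial time.

The proof is in Appendix B.2. In case (B), the preparation is a classical random choice followed by the preparation of constant-size states from a fixed finite list.

The exponent linear in $n$ is optimal. Two states obeying (S1) differ by $\Omega(4^{-n})$ in some Pauli expectation value, so $e^{\mathcal O(n)}$ single-qubit experiments distinguish them.

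The construction starts from an ensemble on which $M$ gains slightly more information than any protocol in $\mathsf C$. Each $\rho_u$ is a mixture of exponentially many random tensor products of states from this ensemble, with a rate between the two information rates. The block measurement can identify the term that was prepared. For a product effect, the sum over terms is bounded below by essentially its average value, which does not depend on $u$. This bound holds for all product effects simultaneously, so knowledge of the code does not help.

## 4 Block-size hierarchy

For noiseless measurements the answer is complete and extends to other classes. Let $\mathcal S_n$ be nonempty closed sets of pure $n$-qubit states. We call the family $\mathcal S$ *hereditary* if it has three properties.

1. It is invariant under Pauli conjugation.
2. Contracting one qubit of a member of $\mathcal S_n$ with a Pauli eigenstate gives a multiple of a member of $\mathcal S_{n-1}$.
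3. For $r\le1$, $\mathcal S_n$ has a trace-norm $r$-net of size $\exp(\mathrm{poly}(n)\ln(2/r))$.

Let $\mathsf C(\mathcal S)$ be the class of POVMs whose effects are nonnegative combinations of states in $\mathcal S$. The $k$-producible states are hereditary and give $\mathsf{Blk}_k$. We call a state *Pauli-separable* if it is a mixture of products of single-qubit Pauli eigenstates.

**Theorem 2.** Let $M$ be noiseless and Pauli-invariant, and let $\mathcal S$ be hereditary. Either $M\in\mathsf C(\mathcal S)$, or $M$ is exponentially separated from $\mathsf C(\mathcal S)$ by Pauli-separable states. In the second case, every POVM sufficiently close to $M$ is also exponentially separated from $\mathsf C(\mathcal S)$.

The proof is in Appendix B.3. The hard states contain no entanglement, so the advantage comes entirely from the measurement. For block shadows we can also track the dependence on the block size (Appendix B.5).

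**Theorem 3.** There are universal constants $c,C>0$ with the following property. Let $k\ge1$, and let $n$ be a multiple of $k+1$ with $n\ge Ck16^k\ln n$. Then $\mathrm{Cl}(k+1)$ has an $\varepsilon$-separation from $\mathsf{Blk}_k$ by Pauli-separable states, with
$$\varepsilon=\exp\!\left(-\frac{c\,n}{k\,16^k}\right).$$

The advantage is exponential for each fixed $k$. It remains superpolynomial for $k\le\kappa\log_2n$ with any fixed $\kappa<1/4$. For example, one shot with random three-qubit blocks can outperform every two-qubit protocol, including Bell sampling across copies.

Pauli shadow norms do not detect this example. Apply a random Bell-type measurement to a random pair among three qubits, and RPM to the third. Each nonidentity Pauli string is then measured with probability $1/9$, exactly as for $\mathrm{Cl}(3)$.

Theorem 2 also constrains depth on a line. States with Schmidt rank at most $4^d$ across every cut form a hereditary family, with nets obtained from their matrix product form. The resulting class contains every circuit with at most $d$ two-qubit gates across each bond, even with local ancillas, mid-circuit measurements, and feed-forward. The ensemble $\mathrm{Cl}(4d+2)$ has effects of Schmidt rank $2\cdot4^d$, so it is exponentially separated from all such circuits.

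## 5 Impact of noise on the advantage

For a Pauli string $P$, define
$$\widetilde m_P=\sum_y\frac{\operatorname{Tr}(PM_y)^2}{D\operatorname{Tr}M_y}.$$
For Clifford gates with Pauli noise, $\Lambda_U(P)=\lambda_{U,P}UPU^\dagger$, and
$$\widetilde m_P=\mathbb E_U\big[\lambda_{U,P}^2\,\mathbf 1\{UPU^\dagger\in\pm\{I,Z\}^{\otimes K}\}\big].$$
This is the quantity $\widetilde m_{P,2}$ of [5], whose inverse is the squared noisy shadow norm of $P$. Ideal RPM has $\widetilde m_P=3^{-|P|}$.

**Theorem 4.** Suppose that, for some nonempty set $A$ of qubits in a block,
$$\sum_{P:\ \operatorname{supp}P=A}\widetilde m_P>1.\tag{1}$$
Then case (B) of Theorem 1 holds for both $\mathsf{Ad}$ and $\mathsf{Sep}$.

The proof is in Appendix B.4. Ideal RPM gives equality in Eq. (1). Hence any improvement of the shadow norms on one support implies an exponential advantage on some task.

The criterion also applies to periodic brickwork Clifford ensembles of constant depth with independent local Pauli noise. Put maximally mixed states outside $A$, and keep only the outcomes in the forward light cone of $A$, together with the gates that affect them. This defines a POVM on $A$ with the same $\widetilde m_P$. Well-separated translates of $A$ give $\Omega(n)$ independent uses of it.

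As an example, consider the 15 two-qubit stabilizer bases, chosen uniformly as in $\mathrm{Cl}(2)$. Nine are product bases and six need an entangling gate. Let $M_f$ be the measurement in which this gate is followed by the channel $\rho\mapsto f\rho+(1-f)I/4$.

**Theorem 5.** For each of $\mathsf{Ad}$ and $\mathsf{Sep}$, there is a threshold $f_c$ such that $M_f$ is in case (A) for $f\le f_c$ and in case (B) for $f>f_c$. It satisfies
$$0.434\approx\frac{\sqrt{13}-1}{6}\le f_c\le\frac1{\sqrt3}\approx0.577.$$

The proof is in Appendix B.6. The exponential advantage therefore survives a depolarizing probability of 42%. Since $M_f$ has entangled effects for every $f>1/3$, the theorem also shows that entanglement alone is not sufficient once noise is present.

Independent readout flips with probability $r$ multiply the sum in Eq. (1) by at least $(1-2r)^4$. At $r=0.015$, close to the median reported in [5], the criterion still holds for $f\ge0.67$.

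## 6 Observable estimation and classical ML

An $\varepsilon$-separation gives a hard observable. Fix a label $u$, and let $\hat o\in\{0,1\}$ indicate that the decoder outputs $u$. On every state, $\hat o$ is an unbiased estimator of a fixed observable $0\le O\le I$, with variance at most $1/4$. The block measurement estimates $\operatorname{Tr}(O\rho)$ within $\eta$ from $\mathcal O(\eta^{-2})$ shots. By (S2), every competing protocol needs $\Omega(1/\varepsilon)$ copies for constant accuracy, however it is derandomized.

It also gives a separation for classical ML on measurement data. In case (B), identify a subset of the labels with $\{0,1\}^{\Omega(n)}$, and consider training examples $(\rho_u,h(u))$. One shot recovers $u$. Any efficient classical learner for $h$ can therefore run on one snapshot per example, with exponentially small additional error.

In contrast, let $h$ be a balanced binary function and let $u$ be uniform. A single-qubit protocol with $T$ copies of the test state predicts $h(u)$ with probability at most $(1+Te^{-cn})/2$, even if it knows $h$. This concerns the information in the data, so it holds for every choice of kernel or model.

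## 7 Discussion

The finite improvements of shallow shadows over RPM imply exponential improvements on suitable tasks, and these hold against every single-qubit protocol. For noiseless Pauli-invariant ensembles, an exponential advantage appears as soon as one effect lies outside the competing class. With noise, the boundary against single-qubit protocols is set by mutual information.

Several questions remain. We do not know the exact threshold in Theorem 5, or whether case (A) can be decided from ensembles on one block. For $k\ge2$, we have not made the decoder of Theorem 3 efficient, and the factor $16^k$ is probably not optimal. It would also be useful to find the same separation among states that arise in many-body experiments.

## Appendix A Preliminaries

Logarithms are natural. We identify pure states with their projectors and write $X[\Phi]=\operatorname{Tr}(X\Phi)$.

A protocol is *refined* if its effects have the form $w_y\Phi_y$, with $\Phi_y$ in the relevant family of pure states. For $\mathsf{Ad}$, this is the family of product states. Every protocol is a post-processing of a refined protocol in the same class.

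We use two elementary facts.

First, $(I\pm P)/D$ is Pauli-separable for every nonidentity Pauli string $P$. So is $(I+\sum_{P\ne I}c_PP)/D$ whenever $\sum_P|c_P|\le1$. In particular, $I$ is in the interior of the separable cone.

Second, the $k$-producible states have an $r$-net of size $\mathcal N$ with
$$\ln\mathcal N\le n\ln n+n2^{k+1}\ln(6n/r).\tag{2}$$
Indeed, there are at most $n^n$ partitions, and it suffices to approximate each block vector within Euclidean distance $r/(2n)$.

### A.1 Likelihood ratios

Fix a finite ensemble $\{p_x,\rho_x\}$ whose average $\bar\rho$ has smallest eigenvalue $\lambda>0$. For a nonzero effect $E$ and a POVM $N$, set
$$\ell_x(E)=\frac{\operatorname{Tr}(\rho_xE)}{\operatorname{Tr}(\bar\rho E)},\qquad Z_q(N)=\sum_y\operatorname{Tr}(\bar\rho N_y)\,\mathbb E_x\,\ell_x(N_y)^q.$$
Then $0\le\ell_x\le1/\lambda$ and $\mathbb E_x\ell_x=1$. With $i(E)=\mathbb E_x[\ell_x(E)\ln\ell_x(E)]$, we have $I(N)=\sum_y\operatorname{Tr}(\bar\rho N_y)\,i(N_y)$.

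The function $\ell^{1+s}\ln^2\ell$ is bounded for $0<\ell\le1/\lambda$ and $|s|\le1/2$. Taylor's theorem therefore gives
$$\mathbb E_x\ell_x(E)^{1+s}=1+s\,i(E)+\mathcal O(s^2),\qquad Z_{1+s}(N)=1+s\,I(N)+\mathcal O(s^2),\tag{3}$$
uniformly in $E$ and $N$, for both signs of $s$.

On $m$ blocks, we use the product ensemble $\rho_{\mathbf x}=\rho_{x_1}\otimes\dots\otimes\rho_{x_m}$, whose average is $\sigma=\bar\rho^{\otimes m}$. We denote the corresponding quantities by $L_{\mathbf x}$ and $Z_q^{(m)}$.

### A.2 Properties of the protocol classes

**Lemma 1.** Feed a fixed state $\omega$ into some of the input qubits of a protocol in $\mathsf C$. The induced measurement on the other qubits is in $\mathsf C$ if either

- $\mathsf C$ is $\mathsf{Ad}$ or $\mathsf{Sep}$, or
- $\mathsf C=\mathsf C(\mathcal S)$ with $\mathcal S$ hereditary, and $\omega$ is Pauli-separable.

*Proof.* For $\mathsf{Ad}$, the outcomes on $\omega$ can be sampled classically. For $\mathsf{Sep}$, the effect $\Phi\otimes\Phi'$ becomes $\omega[\Phi']\Phi$. The last case follows by applying property 2 one qubit at a time. ∎

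In these cases, (S2) follows from its $T=1$ version by changing one copy at a time. Adding maximally mixed qubits also preserves (S2).

For $\mathsf C\in\{\mathsf{Ad},\mathsf{Sep}\}$ and a bounded nonnegative function $F$ on product states, define
$$\operatorname{val}(F)=\sup\sum_yw_yF(\Phi_y),$$
where the supremum is over refined protocols in $\mathsf C$.

**Lemma 2.** For functions on disjoint sets of qubits, $\operatorname{val}(F_1\otimes F_2)\le\operatorname{val}(F_1)\operatorname{val}(F_2)$.

*Proof.* For $\mathsf{Ad}$, it suffices to consider deterministic protocols, and we induct on the total number of qubits. By symmetry, suppose that the first measurement $\{w_j\phi_j\}$ acts on the first set. The induction hypothesis bounds the value of the protocol by
$$\sum_jw_j\operatorname{val}\big(F_1(\phi_j\otimes\cdot)\big)\operatorname{val}(F_2)\le\operatorname{val}(F_1)\operatorname{val}(F_2).$$

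For $\mathsf{Sep}$, let $V(E)$ be the supremum of $\sum_jw_jF_2(\Phi_j)$ over decompositions $E=\sum_jw_j\Phi_j$ into product states. This function is finite, concave, and homogeneous on the separable cone. It has a supergradient $W$ at the interior point $I$. Homogeneity gives $\operatorname{Tr}W=V(I)=\operatorname{val}(F_2)$, and $W[\Phi']\ge F_2(\Phi')\ge0$ for every product state $\Phi'$.

If $\operatorname{val}(F_2)=0$, then $F_2=0$ and there is nothing to prove. Otherwise, for any refined POVM $\{w_y\Phi_y\otimes\Phi_y'\}$, the operators $w_yW[\Phi'_y]\Phi_y/\operatorname{Tr}W$ form a separable POVM. Therefore
$$\sum_yw_yF_1(\Phi_y)F_2(\Phi'_y)\le\sum_yw_yW[\Phi'_y]F_1(\Phi_y)\le\operatorname{Tr}W\cdot\operatorname{val}(F_1).\qquad∎$$

For larger blocks, an effect can be entangled across several signal states. The next lemma handles this.

**Lemma 3.** Let $\mathcal S$ be hereditary, let $\bar\rho=I/D$, and let every $\rho_x$ be Pauli-separable. Suppose that $s>0$ and $\mathbb E_x\ell_x(\phi)^{1+s}\le e^a$ for all $\phi\in\mathcal S_K$. Then $Z^{(m)}_{1+s}(N)\le e^{ma}$ for every refined $N\in\mathsf C(\mathcal S)$.

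*Proof.* Fix $\Phi\in\mathcal S_{mK}$ and put
$$L_j=D^j\,(\rho_{x_1}\otimes\dots\otimes\rho_{x_j}\otimes I)[\Phi],$$
so that $L_0=1$ and $L_m=L_{\mathbf x}(\Phi)$.

Contract $\Phi$ with $D\rho_{x_1},\dots,D\rho_{x_{j-1}}$ on the earlier blocks, and trace out the later blocks. By property 2, the remaining operator on block $j$ is $L_{j-1}\tau$, where $\tau$ is a mixture of states in $\mathcal S_K$ that depends only on $x_1,\dots,x_{j-1}$. Thus $L_j=L_{j-1}D\operatorname{Tr}(\rho_{x_j}\tau)$.

Convexity in $\tau$ gives $\mathbb E_{x_j}L_j^{1+s}\le e^aL_{j-1}^{1+s}$. Iterating, $\mathbb E_{\mathbf x}L_{\mathbf x}(\Phi)^{1+s}\le e^{ma}$. Finally, $Z^{(m)}_{1+s}(N)$ is an average of such moments. ∎

## Appendix B Proofs of key results

### B.1 Amplification by random coding

**Lemma 4.** Let $0<s\le1/2$ and $g=b-a>0$. Suppose that
$$Z_{1-s}(M)\le e^{-b},\qquad Z_{1+s}^{(m)}(N)\le e^{ma}\quad\text{for all refined }N\in\mathsf C.\tag{4}$$
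Put $\delta=e^{-mg/10}$. Assume that $\delta\le1/20$, and that the pure states of the class on $m$ blocks have a $\lambda^{2m}$-net of size at most $e^{1/(4\delta)}$. Then there are at least $1/(4\delta)$ states $\rho_u$ such that:

1. one shot of $M^{\otimes m}$ identifies each $u$ with error at most $\delta$;
2. every $N\in\mathsf C$ has outcome distributions on $\rho_u$ and $\sigma$ within total variation distance $3\delta$.

Each $\rho_u$ is a uniform mixture of states $\rho_{\mathbf x}$, and at most $\lambda^{-m}$ words $\mathbf x$ are used in total.

*Proof.* Define two thresholds by
$$\Theta^s=e^{ma}\delta^{-2},\qquad\Gamma^s=e^{mb}\delta^2.$$
Since $Z_{1+s}^{(m)}\ge1$, we have $a\ge0$. Since $Z_{1-s}\ge\lambda^s$, we have $e^{b/s}\le1/\lambda$. Together with $(\Gamma/\Theta)^s=\delta^{-6}$, these give
$$1\le\Theta\le\delta^6\Gamma,\qquad\Gamma\le\lambda^{-m}.\tag{5}$$

Let $J=\lfloor1/\delta\rfloor$ and $V=\lceil\Theta\delta^{-3}\rceil$, so that $JV\le2\delta^2\Gamma$. Draw independent words $\mathbf x(u,v)$ from $p^{\otimes m}$, for $u\le J$ and $v\le V$, and set
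$$\rho_u=\frac1V\sum_{v=1}^V\rho_{\mathbf x(u,v)}.$$

*Decoding.* Let $E$ be the observed effect of $M^{\otimes m}$. The decoder looks for a unique pair $(u,v)$ with $L_{\mathbf x(u,v)}(E)>\Gamma$ and outputs $u$.

Because $L\,\mathbf 1\{L\le\Gamma\}\le\Gamma^sL^{1-s}$, the prepared word fails this test with probability at most $\Gamma^sZ_{1-s}(M)^m\le\delta^2$, averaged over the code. Every other word is independent of $E$ and has mean likelihood ratio one. It therefore passes with probability at most $1/\Gamma$. The mean error is at most $\delta^2+JV/\Gamma\le3\delta^2$.

With probability at least $1/2$ over the code, the error averaged over labels is at most $6\delta^2$. At least $J/2\ge1/(4\delta)$ labels then have error at most $12\delta^2\le\delta$. We keep those labels.

*A uniform lower bound on the likelihood.* Define
$$h(\Phi)=\mathbb E_{\mathbf x}\min\{\rho_{\mathbf x}[\Phi],\,\Theta\sigma[\Phi]\}=\sigma[\Phi]\,\mathbb E_{\mathbf x}\min\{L_{\mathbf x}(\Phi),\Theta\}.$$
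Fix a label $u$ and a net point $\Phi$. The variables $X_v=\min\{L_{\mathbf x(u,v)}(\Phi),\Theta\}$ are independent and nonnegative, with $\mathbb EX_v^2\le\Theta$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$ in the Chernoff bound gives
$$\Pr\Big[\frac1V\sum_vX_v<\mathbb EX_1-\delta\Big]\le e^{-V\delta^2/(2\Theta)}\le e^{-1/(2\delta)}.$$

A union bound over labels and net points has failure probability at most $\delta^{-1}e^{-1/(4\delta)}<1/2$. Hence there is a code that has the decoding property and also satisfies
$$\rho_u[\Phi]-h(\Phi)+\delta\sigma[\Phi]\ge0$$
for every $u$ and every net point $\Phi$.

The left side is $3\Theta$-Lipschitz in trace norm. By Eq. (5), $3\Theta\lambda^{2m}\le\delta\lambda^m\le\delta\sigma[\Phi]$. So for every pure state $\Phi$ of the class,
$$\rho_u[\Phi]\ge h(\Phi)-2\delta\sigma[\Phi].$$

*Hiding.* Since $\min\{L,\Theta\}\ge L-\Theta^{-s}L^{1+s}$, the last inequality implies
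$$\sigma[\Phi]-\rho_u[\Phi]\le\sigma[\Phi]\big(2\delta+\Theta^{-s}\mathbb E_{\mathbf x}L_{\mathbf x}(\Phi)^{1+s}\big).$$
For a refined protocol $N=\{w_y\Phi_y\}$, the total variation distance is therefore
$$\sum_yw_y\big(\sigma[\Phi_y]-\rho_u[\Phi_y]\big)_+\le2\delta+\Theta^{-s}Z^{(m)}_{1+s}(N)\le2\delta+\delta^2\le3\delta.$$
The code was fixed before $N$ was chosen, so $N$ may depend on it. ∎

Whenever Lemma 1 applies, the states of Lemma 4 form a $6\delta$-separation.

### B.2 Proof of Theorem 1

*The bound in case (A).* Assume the information inequality in (A), and take the uniform ensemble on two states with finite $T_M$. By Fano's inequality, $T_M$ shots carry at least $\ln2-H(1/3)>0.056$ nats about the label, where $H$ is the binary entropy. The shots are independent given the label, so one shot carries more than $0.056/T_M$. Hence some $N\in\mathsf C$ has $I(N)\ge0.05/T_M$.

Let $P$ and $Q$ be its two outcome distributions, and put $B=\sum_y\sqrt{P_yQ_y}$. Bounding relative entropy by the $\chi^2$ divergence gives
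$$I(N)\le\sum_y\frac{(P_y-Q_y)^2}{2(P_y+Q_y)}\le2(1-B).$$
After $20T_M$ repetitions, the likelihood test has error at most $B^{20T_M}/2\le e^{-1/2}/2<1/3$. This proves the bound in (A), and shows that (A) excludes (B).

*An information gap gives Eq. (4).* Suppose that the information inequality fails for an ensemble on $m_0$ blocks. Regard these blocks as one block and rename $M^{\otimes m_0}$ as $M$. Then
$$I(M)>I_{\mathsf C}:=\sup_{N\in\mathsf C}I(N).$$
Mix every $\rho_x$ with the same small amount of white noise. This cannot increase $I_{\mathsf C}$, and it changes $I(M)$ continuously. We may therefore assume that $\bar\rho$ is invertible.

Let $F(\phi)=\bar\rho[\phi]\,\mathbb E_x\ell_x(\phi)^{1+s}$. By Eq. (3),
$$a:=\ln\operatorname{val}(F)\le sI_{\mathsf C}+\mathcal O(s^2),\qquad b:=-\ln Z_{1-s}(M)=sI(M)+\mathcal O(s^2).$$
Fix $s$ small enough that $g=b-a>0$. Lemma 2 gives $Z^{(m)}_{1+s}(N)\le\operatorname{val}(F^{\otimes m})\le e^{ma}$. Thus Eq. (4) holds for every $m$.

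*Efficient construction.* Apply Lemma 4 with $m=\lceil(10/g)\ln(8n)\rceil$, so that $\delta\le1/(8n)$. By Eq. (2), its net condition holds for large $n$. We obtain at least $2n$ inner states on $n_0=\Theta(\log n)$ qubits. Their codebook has size at most $\lambda^{-m}=\mathrm{poly}(n)$, so exhaustive inner decoding takes polynomial time.

Choose a prime $q\in[n,2n]$ and index $q$ of the inner states by $\mathbb F_q$. Put $R=\lfloor n/n_0\rfloor$ and $t=\lfloor R/4\rfloor$. For $z\in\mathbb F_q^t$, let $\pi$ be a polynomial of degree less than $2t$ whose upper $t$ coefficients are $z$ and whose lower $t$ coefficients are uniform. Define
$$\tau_z=\mathbb E_\pi\bigotimes_{j=1}^R\rho_{\pi(j)},$$
with any remaining qubits maximally mixed. There are $q^t=e^{\Omega(n)}$ labels.

The words $(\pi(1),\dots,\pi(R))$ form a Reed–Solomon code of distance $R-2t+1\ge2t+1$. It corrects $t$ errors in polynomial time. Given $\pi$, the inner decoders fail independently, so the total error is at most $2^R\delta^{t+1}$.

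For hiding, define the seminorm $\|X\|_{\mathsf C}=\operatorname{val}(|X[\cdot]|)$ and write $\rho_u=\sigma+\Delta_u$. Then $\|\sigma\|_{\mathsf C}=1$ and $\|\Delta_u\|_{\mathsf C}\le6\delta$. Expand
$$\tau_z=\sum_{S\subseteq[R]}\mathbb E_\pi\Big[\bigotimes_{j\in S}\Delta_{\pi(j)}\otimes\bigotimes_{j\notin S}\sigma\Big].$$
Any $t$ evaluations of $\pi$ are independent and uniform, so the terms with $|S|\le t$ do not depend on $z$. By Lemma 2, each other term has seminorm at most $(6\delta)^{t+1}$. Hence
$$\tfrac12\|\tau_z-\tau_{z'}\|_{\mathsf C}\le2^R(6\delta)^{t+1}\le(96\delta)^{R/4}=e^{-\Omega(n)}.$$
The same expression bounds the decoding error. Lemma 1 now gives (S2), which proves (B). ∎

### B.3 Proof of Theorem 2

Suppose that $M\notin\mathsf C(\mathcal S)$. Let $\mu$ be the distribution of its normalized effects, with weights $\operatorname{Tr}M_y/D$. It is Pauli-invariant, is supported on pure states, and has an atom outside $\mathcal S_K$.

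Let $\mathcal R$ be the set of states $(I+\sum_{P\ne I}c_PP)/D$ with $\sum_Pc_P^2\le D^{-2}$. This ball is invariant under all unitary conjugations. Its members are Pauli-separable, because $\sum_P|c_P|\le1$ by Cauchy–Schwarz. Put
$$\eta(\rho,\phi)=D\rho[\phi]\,\ln\big(D\rho[\phi]\big),\qquad F(p,\nu)=\iint\eta(\rho,\phi)\,dp(\rho)\,d(\mu-\nu)(\phi).$$
Here $p$ ranges over finitely supported Pauli-invariant distributions on $\mathcal R$, and $\nu$ ranges over Pauli-invariant probability measures on $\mathcal S_K$.

Both sets are convex, and the second is weakly compact. The function $F$ is affine and continuous in each argument. Under these conditions, the minimax theorem [25] gives
$$\sup_p\min_\nu F=\min_\nu\sup_pF.$$

We claim that this value is positive. Otherwise some $\nu$ has $F(p,\nu)\le0$ for every $p$. Define
$$G(\rho)=\int\eta(\rho,\phi)\,d(\nu-\mu)(\phi).$$
This function is Pauli-invariant. Taking $p$ uniform on the Pauli orbit of $\rho$ therefore gives $G(\rho)\ge0$ for all $\rho\in\mathcal R$.

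For Haar-random $U$, the average $\mathbb E_U\eta(U\rho U^\dagger,\phi)$ is the same for every pure state $\phi$. Both $\mu$ and $\nu$ are probability measures on pure states, so $\mathbb E_UG(U\rho U^\dagger)=0$. Since $G$ is continuous and nonnegative, it vanishes on $\mathcal R$.

Now take $\rho=(I+tH)/D$, with $H$ traceless and Hermitian and $t$ small. Every coefficient of positive degree in
$$(1+z)\ln(1+z)=z+\sum_{r\ge2}\frac{(-z)^r}{r(r-1)}$$
is nonzero. Expanding $G=0$ in $t$ shows that the bounded variable $H[\phi]$ has the same moments, and hence the same law, under $\mu$ and $\nu$. This holds for every $H$, so $\mu=\nu$ by the Cramér–Wold theorem. That contradicts the atom of $\mu$ outside $\mathcal S_K$ and proves the claim.

Choose $p$ with $\min_\nu F(p,\nu)>0$. Pauli invariance gives $\bar\rho=I/D$ and makes $i(\phi)$ constant on Pauli orbits. Taking $\nu$ uniform on an orbit yields
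$$I(M)>\max_{\phi\in\mathcal S_K}i(\phi).\tag{6}$$

By Eqs. (3) and (6), for small $s>0$,
$$b:=-\ln Z_{1-s}(M)>\ln\max_{\phi\in\mathcal S_K}\mathbb E_x\ell_x(\phi)^{1+s}=:a.$$
Lemma 3 gives Eq. (4). With $m=n/K$, the required net radius is $4^{-n}$. By property 3, the logarithm of the net size is polynomial in $n$, whereas $1/\delta$ is exponential. Lemmas 4 and 1 give the separation, with Pauli-separable states.

Finally, Eq. (6) is strict and $I(M)$ is continuous in $M$. The argument after Eq. (6) uses no other property of $M$, so it applies to all nearby POVMs. ∎

### B.4 Pauli signals and proof of Theorem 4

**Lemma 5.** Let $\mathcal S$ be hereditary. Let $w$ be a distribution on nonidentity Pauli strings, and put $\beta=\sum_Pw_P\widetilde m_P>0$. Suppose that, for some $0<\gamma\le1$,
$$\sum_Pw_P\,P[\phi]^2\le(1-\gamma)\beta\qquad\text{for all }\phi\in\mathcal S_K.$$
Then Eq. (4) holds for $\mathsf C(\mathcal S)$ and a Pauli-separable ensemble with $\bar\rho=I/D$, with $g\ge\gamma^3\beta/144$.

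*Proof.* Let $s=\gamma/6$. Use the states $(I\pm\sqrt s\,P)/D$, with $P\sim w$ and a uniform sign. For a unit-trace effect $E$, put $z=\sqrt s\operatorname{Tr}(PE)$, so that $z^2\le s$. Averaging $\ell^q$ over the sign gives
$$\frac{(1+z)^q+(1-z)^q}{2}=1+\sum_{j\ge1}\binom q{2j}z^{2j}.$$

For $q=1-s$, every coefficient in the sum is negative. The expression is then at most $1-s(1-s)z^2/2$.

For $q=1+s$, every coefficient lies between $0$ and $\binom q2$. The expression is then at most $1+s(1+s)z^2/(2(1-s))$.

Averaging over $P$ and using Lemma 3, we obtain Eq. (4) with
$$b=\frac{s^2(1-s)}2\,\beta,\qquad a=\frac{s^2(1+s)}{2(1-s)}\,(1-\gamma)\beta.$$
Their difference is
$$g=\frac{s^2\beta}{2(1-s)}\big(\gamma-3s+s^2+s\gamma\big)\ge\frac{s^2\beta\gamma}4=\frac{\gamma^3\beta}{144}.\qquad∎$$

To prove Theorem 4, take $w$ uniform on the strings with support $A$. Every pure product state satisfies $\sum_{\operatorname{supp}P=A}P[\phi]^2=1$, because its Bloch vectors have unit length. By Eq. (1), Lemma 5 applies to the product states with some $\gamma>0$.

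Lemmas 4 and 1 then separate $M$ exponentially from $\mathsf{Sep}$, and hence from $\mathsf{Ad}$. This excludes case (A), so Theorem 1 gives case (B). ∎

### B.5 Proof of Theorem 3

Let $K=k+1$. For a pure state $\phi$ on $j$ qubits, define
$$\Omega(\phi)=\sum_P3^{-|P|}P[\phi]^2=\Big(\frac23\Big)^j\sum_{S\subseteq[j]}\operatorname{Tr}\phi_S^2.$$
The equality follows from $\operatorname{Tr}\phi_S^2=2^{-|S|}\sum_{\operatorname{supp}P\subseteq S}P[\phi]^2$. The quantity $\Omega$ is multiplicative under tensor products.

Complementary subsystems of a pure state have equal purities, so $\operatorname{Tr}\phi_S^2\ge\max\{2^{-|S|},2^{|S|-j}\}$. Hence
$$\Omega(\phi)\ge\omega_j:=\sum_{S\subseteq[j]}\max\Big\{\big(\tfrac13\big)^{|S|}\big(\tfrac23\big)^{j-|S|},\ \big(\tfrac23\big)^{|S|}\big(\tfrac13\big)^{j-|S|}\Big\}.$$
The number $\omega_j-1$ is the total variation distance between $j$ tosses of coins with biases $1/3$ and $2/3$. It is therefore nondecreasing in $j$. Direct evaluation gives $\omega_1=4/3$, $\omega_3=40/27$, and $\omega_5=128/81$.

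Suppose first that $K\ge7$. A $k$-producible state on $K$ qubits is a product across some bipartition. Either one side has at least five qubits, or both sides have at least three. Thus
$$\Omega(\phi)\ge\min\{\omega_1\omega_5,\ \omega_3^2\}>2.1.$$

Choose
$$w_P=\frac{1-3^{-|P|}}{D(D-1)},$$
which is a distribution on nonidentity strings. For $\mathrm{Cl}(K)$, each such string has $\widetilde m_P=1/(D+1)$, so $\beta=1/(D+1)$. Since $\sum_PP[\phi]^2=D$ for a pure state,
$$D(D-1)\sum_Pw_PP[\phi]^2=D-\Omega(\phi)<D-2.1.$$
On the other hand, $D-2<D(D-1)\beta<D$. Lemma 5 therefore applies with $\gamma=1/(10D)$. It gives $g\ge c_016^{-k}$ for a universal $c_0>0$.

For $2\le K\le6$, the ensemble $\mathrm{Cl}(K)$ has a GHZ effect, which is not $k$-producible. Appendix B.3 gives Eq. (4) with some $g>0$ in each of these five cases. After decreasing $c_0$, the bound $g\ge c_016^{-k}$ holds for every $k$.

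With $m=n/(k+1)$, we have $\delta\le\exp(-c_0n/(20k16^k))$. By Eq. (2), a $4^{-n}$-net has $\ln\mathcal N=\mathcal O(2^kn^2)=\mathcal O(n^3)$. If $C$ is large, the assumption $n\ge Ck16^k\ln n$ gives both $\ln\mathcal N\le1/(4\delta)$ and $\delta\le1/36$. Lemmas 4 and 1 yield a separation with error $6\delta\le\sqrt\delta$. This proves the theorem with $c=c_0/40$. ∎

### B.6 Proof of Theorem 5

For $f<f'$, the measurement $M_f$ is a classical post-processing of $M_{f'}$. The failure of (A) is a strict inequality for one finite ensemble. The set of $f$ in case (B) is therefore open and closed upward in $[0,1]$, which gives a threshold.

Each product basis measures one Pauli string of weight two. Each entangled basis measures three such strings, with amplitude $f$. The sum in Eq. (1) is thus $(9+18f^2)/15$, and Theorem 4 gives $f_c\le1/\sqrt3$.

For the lower bound, assume $3f^2\le1-f$. Fix one entangled basis, and let $p=(p_0,p_1,p_2,p_3)$ be the populations of the input in that basis. The noisy outcome $Y$ has distribution $fp_i+(1-f)/4$.

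Compare it with the following single-qubit protocol. Choose one of the three stabilizers of the basis uniformly, measure it qubit by qubit, and let $Y'$ record the choice and the sign. For stabilizer $j$, one sign has probability $q_j=p_0+p_j$.

Let $d$ be a direction with $\sum_id_i=0$. Then $\sum_{j=1}^3(d_0+d_j)^2=\|d\|_2^2$. The second derivative of the entropy difference $H(Y')-H(Y)$ along $d$ is
$$-\frac13\sum_{j=1}^3\frac{(d_0+d_j)^2}{q_j(1-q_j)}+\sum_{i=0}^3\frac{f^2d_i^2}{fp_i+(1-f)/4}\le\Big(-\frac43+\frac{4f^2}{1-f}\Big)\|d\|_2^2\le0.$$
So $H(Y')-H(Y)$ is concave in $p$. By Jensen's inequality, $I(X;Y')\ge I(X;Y)$ for every ensemble.

Make this replacement for all six entangled bases and keep the nine product bases. The result is a fixed single-qubit protocol $N$ with $I(N)\ge I(M_f)$ for every ensemble on one block.

On several blocks, let $Y_j$ be the outcome on block $j$, and let $W$ collect the other outcomes. Then
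$$I(X;Y_j,W)=I(X;W)+I(X;Y_j\mid W).$$
Conditioned on $W$, block $j$ again holds an ensemble, so replacing $M_f$ by $N$ there does not decrease the information. Replacing the blocks one at a time gives $I(N^{\otimes m})\ge I(M_f^{\otimes m})$. Hence case (A) holds for $f\le(\sqrt{13}-1)/6$. ∎

## References

[1] H.-Y. Huang, R. Kueng, and J. Preskill, "Predicting many properties of a quantum system from very few measurements," Nat. Phys. 16, 1050 (2020).

[2] C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert, and H. Pashayan, "Shallow shadows: Expectation estimation using low-depth random Clifford circuits," Phys. Rev. Lett. 133, 020602 (2024).

[3] H.-Y. Hu, S. Choi, and Y.-Z. You, "Classical shadow tomography with locally scrambled quantum dynamics," Phys. Rev. Research 5, 023027 (2023).

[4] M. Ippoliti, Y. Li, T. Rakovszky, and V. Khemani, "Operator relaxation and the optimal depth of classical shadows," Phys. Rev. Lett. 130, 230403 (2023).

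[5] G. Cho and D. Kim, "Shallow randomized measurement in noisy quantum devices," arXiv:2504.15698.

[6] J. Walgate, A. J. Short, L. Hardy, and V. Vedral, "Local distinguishability of multipartite orthogonal quantum states," Phys. Rev. Lett. 85, 4972 (2000).

[7] M. Gupta, W. He, and R. O'Donnell, "Few single-qubit measurements suffice to certify any quantum state," arXiv:2506.11355.

[8] M. Ippoliti, "Classical shadows based on locally-entangled measurements," Quantum 8, 1293 (2024).

[9] H.-Y. Hu et al., "Demonstration of robust and efficient quantum property learning with shallow shadows," Nat. Commun. 16, 2943 (2025).

[10] T. Schuster, J. Haferkamp, and H.-Y. Huang, "Random unitaries in extremely low depth," Science 389, 92 (2025).

[11] G. Cho, C. Oh, and D. Kim, "Quantum state learning beyond approximate unitary designs," arXiv:2609.39994.

[12] A. Coladangelo, J. Li, and J. Slote, "Robust quantum state certification and uncertainty principles for total influence," arXiv:2607.27184.

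[13] A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong, and M. B. Wakin, "Adaptive local measurements for quantum learning can exponentially outperform nonadaptive global measurements," arXiv:2610.38922.

[14] D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, "Quantum data hiding," IEEE Trans. Inf. Theory 48, 580 (2002).

[15] T. Eggeling and R. F. Werner, "Hiding classical data in multipartite quantum states," Phys. Rev. Lett. 89, 097905 (2002).

[16] P. Hayden, D. Leung, P. W. Shor, and A. Winter, "Randomizing quantum states: Constructions and applications," Commun. Math. Phys. 250, 371 (2004).

[17] C. Lupo, M. M. Wilde, and S. Lloyd, "Quantum data hiding in the presence of noise," IEEE Trans. Inf. Theory 62, 3745 (2016).

[18] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, "Exponential separations between learning with and without quantum memory," Proc. FOCS (2021).

[19] A. D. Wyner, "The wire-tap channel," Bell Syst. Tech. J. 54, 1355 (1975).

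[20] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," IEEE Trans. Inf. Theory 24, 339 (1978).

[21] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Semantic-security capacity for wiretap channels of type II," IEEE Trans. Inf. Theory 62, 3863 (2016).

[22] R. Jozsa, D. Robb, and W. K. Wootters, "Lower bound for accessible information in quantum mechanics," Phys. Rev. A 49, 668 (1994).

[23] R. J. McEliece and D. V. Sarwate, "On sharing secrets and Reed–Solomon codes," Commun. ACM 24, 583 (1981).

[24] M. van Dijk, "On a special class of broadcast channels with confidential messages," IEEE Trans. Inf. Theory 43, 712 (1997).

[25] M. Sion, "On general minimax theorems," Pacific J. Math. 8, 171 (1958).
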